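# Sharp Consistency Thresholds for Dirichlet Prior Sieves in Finite Normal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sample of size $n$ from a finite mixture of univariate normals with unknown means and variances is fitted using $N$ components and Dirichlet$(\alpha/N,\ldots,\alpha/N)$ weights. The prior for the components is fixed, with a density bounded away from zero and infinity near the true components. Both $N$ and $\alpha$ may vary with $n$, provided that $\alpha$ is bounded away from zero, $\alpha/N$ is bounded, and $N$ is at least twice the true order. We show that the posterior is $\mathcal L_1$ consistent for the density if and only if $\alpha=o(n)$. Under the uniform Dirichlet prior it is consistent for the mixing distribution if and only if $N=o(\log^2n)$, and its bounded Lipschitz error lies between $cn^{-C/\sqrt N}$ and $2n^{-c/\sqrt N}$. Suppose also that the component prior has a positive density with tails in the mean no lighter than Gaussian. Then, strictly between the two thresholds, this posterior converges to a wrong mixing distribution, which we identify as a Hellinger projection. Taking $\alpha=o(\log n)$ gives consistency for the mixing distribution however large $N$ is.

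*Key words and phrases:* Heat equation, identification, method of sieves, mixing distribution, posterior contraction, sign changes, uniform Dirichlet prior.

## 1. Introduction

A common way to fit a normal mixture of unknown order is to use a generous number $N$ of components with symmetric Dirichlet weights. Ishwaran and Zarepour (2002), hereafter IZ, studied this procedure as a sieve whose dimension grows with the sample size $n$. For Dirichlet$(\alpha/N,\ldots,\alpha/N)$ weights with $\alpha$ fixed, their Theorem 6 gives consistency for the density when $N\to\infty$, $\log N=o(n)$, and small variances have exponentially small prior probability. Their Theorem 7 gives consistency for the mixing distribution under a further condition involving the smallest true variance. For the uniform Dirichlet prior they proved inconsistency when $N/n\to\infty$. They conjectured consistency when $N$ is exponentially smaller than $n$, and left the critical dimension open.

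Much has since been learned about mixing distributions. Nguyen (2013) established Wasserstein contraction rates, and Guha, Ho and Nguyen (2021) obtained rates under a prior on the order. Rousseau and Mengersen (2011) described the effect of the Dirichlet parameter for fixed $N$ under a strong identification condition. Normal components with separate variances violate such conditions, and Ho and Nguyen (2016) showed that estimation rates can then deteriorate with the fixed number of extra components. Ohn and Lin (2023) allow a growing order in location mixtures. For the Dirichlet process, Ascolani (2026) proved a nearly parametric rate at finite location mixtures, while Bariletto, Le, Rinaldo and Ho (2026) treat an unknown common scale.

These results do not cover a growing sieve in which every component has its own variance. Finite normal mixtures are identified (Teicher (1963)), but general ones are not (Teicher (1960)). Indeed identification fails on every parameter set with an interior point (Nguyen and Nguyen (2026)). A large sieve therefore contains mixing distributions that are far from the truth and that the data cannot distinguish from it. Consistency depends on how much prior mass they receive.

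We bound this mass and thereby answer the question of IZ. There are two critical dimensions for the uniform Dirichlet prior: $n$ for the density, and $\log^2 n$ for the mixing distribution. For a fixed component prior that is regular near the true atoms, we also remove the tail condition, the identification condition and the upper limit on $N$ from their consistency theorems, allow $\alpha$ to grow, and obtain a rate.

### 1.1. The model and the prior

Let $\mathcal Y=\Re\times(0,\infty)$. For $y=(\mu,\tau)\in\mathcal Y$, write $\phi(\cdot|y)$ for the normal density with mean $\mu$ and variance $\tau$, and put $\phi_\tau=\phi(\cdot|0,\tau)$. A distribution $Q$ on $\mathcal Y$ gives the density $f_Q=\int\phi(\cdot|y)\,dQ(y)$, with law $P_Q$. The data $\mathbf X=(X_1,\ldots,X_n)$ are i.i.d. from $f_0=f_{Q_0}$, with law $P_0$, where

$$Q_0=\sum_{k=1}^d p_{k,0}\,\delta_{Z_{k,0}}$$

has distinct atoms and positive weights. The fitted model is

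$$
(X_i|Q)\overset{\rm iid}{\sim}f_Q,\qquad Q=\sum_{k=1}^Np_k\delta_{Z_k},\qquad Z_k\overset{\rm iid}{\sim}H,\qquad \mathbf p\sim{\rm Dirichlet}(a,\ldots,a),
\tag{1}
$$

where $a=\alpha/N$ and $\mathbf p$ is independent of $\mathbf Z=(Z_1,\ldots,Z_N)$. The following assumptions are in force throughout.

**(A1)** For fixed $\alpha_0,A>0$ and all large $n$, the sequences $N=N_n$ and $\alpha=\alpha_n$ satisfy $N\ge2d$, $\alpha\ge\alpha_0$ and $a\le A$.

**(A2)** $H$ does not depend on $n$. On a neighborhood of the atoms of $Q_0$ it has a density bounded away from zero and infinity.

Thus fixed $\alpha$ and the uniform prior $a=1$ are both included, and $H$ is arbitrary away from the true atoms.

Write $\Pi$ for the prior and $\Pi_n^*$ for the posterior. A statement holds *a posteriori* if its $\Pi_n^*$-probability tends to one almost surely $P_0^\infty$. Consistency is meant in this sense. We put $L=\log n$. Positive constants $c,C$ may change from line to line. They depend on $Q_0,H,\alpha_0,A$ and on other quantities held fixed, but never on $n$, $N$ or $\alpha$.

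### 1.2. Outline of paper

Section 2 gives an identification inequality that is uniform in the number of components (Theorem 1). Section 3 turns it into bounds on prior probabilities (Theorem 2). Section 4 shows how the posterior fails when the sieve is too large (Theorems 3–5). Section 5 contains the main results, Theorem 6 for the density and Theorem 7 for the mixing distribution. For the uniform Dirichlet prior the conclusions are as follows.

| Dimension | Density | Mixing distribution |
|---|---|---|
| $N/\log^2n\to0$ | consistent | consistent |
| $N/\log^2n\not\to0$ and $N/n\to0$ | consistent | inconsistent |
| $N/n\not\to0$ | inconsistent | inconsistent |

Section 6 discusses the choice of sieve. The longer proofs are in the Appendix.

## 2. Distances on the Sieve

We compare mixing distributions using the bounded Lipschitz metric

$$\rho(Q,Q')=\sup\Big\{\int\psi\,d(Q-Q'):\ 0\le\psi\le1,\ |\psi(y)-\psi(y')|\le|y-y'|\Big\}.$$

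It is at most one and metrizes weak convergence. For densities we use both the $\mathcal L_1$ norm and the weaker norm

$$\|f\|_*=\|f*\phi_1\|_2\le\|f\|_1 .$$

The second is a Hilbert norm, and it admits tests with no restriction on the means or variances.

We also need the partially deconvolved mixture

$$U_Q(x,t)=\int_{\{\tau>t\}}\phi(x|\mu,\tau-t)\,dQ(\mu,\tau),\qquad t\ge-1.$$

Thus $U_Q(\cdot,0)=f_Q$ and $U_Q(\cdot,-1)=f_Q*\phi_1$. As $t$ decreases, $U_Q$ follows the heat flow and receives a point mass at each atom of $Q$. Nguyen and Nguyen (2026) use this heat potential to characterize exact failures of identification.

### 2.1. Finite normal mixtures are stably identified

Let $S(g)$ be the number of sign changes of a function $g$ on $\Re$, ignoring zeros.

**Lemma 1.** *If $g$ is bounded and measurable, $\nu$ is a signed measure supported on $j$ points, and $t>0$, then $S(g*\phi_t+\nu*\phi_t)\le S(g)+2j$. In particular, a linear combination of $j$ normal densities has at most $2j$ sign changes.*

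**Proof.** For $j=0$ this is the variation diminishing property of the normal kernel (Karlin (1968)). In general, spread each point mass uniformly over a short interval and add the result to $g$. The sum has constant sign on each such interval, so it has at most $S(g)+2j$ sign changes. Convolve with $\phi_t$ and shrink the intervals. Pointwise limits cannot increase $S$. For the last assertion, introduce the components in order of decreasing variance. ∎

**Theorem 1.** *There is a constant $C$, depending only on $Q_0$, such that for every $J\ge1$ and every distribution $Q$ supported on at most $J$ points of $\mathcal Y$,*

$$\|f_Q-f_0\|_*\ \ge\ \{\rho(Q,Q_0)/2\}^{CJ}.$$

**Remark 1.** Deconvolution and the counting of sign changes were used for quantitative identification by Kalai, Moitra and Valiant (2010) and Moitra and Valiant (2010). Their bounds involve a lower limit for the weights and separations, which cannot exceed $1/J$. We need a bound of the form $e^{-CJ}$ when $\rho$ is fixed, since even $J^{-CJ}$ would not locate the threshold. The additional step in our proof is to perturb the heat flow at many different times without changing its sign.

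## 3. Small Ball Probabilities for Dirichlet Priors

Write $p_k=G_k/G$, where the $G_k$ are independent Gamma$(a)$ variables with sum $G$. Since $\Gamma(a+1)\ge x^ae^{-x}$ for all $x>0$, the density of $G_k$ is at most $a/x$. The probability of $\{\alpha/2\le G\le2\alpha\}$ is bounded away from zero for $\alpha\ge\alpha_0$, and $G$ is independent of $(\mathbf p,\mathbf Z)$. Hence, for any event $E$ determined by $(\mathbf p,\mathbf Z)$,

$$\Pi(E)\le C\,\mathbb P(E,\ \alpha/2\le G\le2\alpha).\tag{2}$$

For $1\le r\le N/2$, put

$$p_+=\sum_{k>r}p_k,\qquad B=p_+^{-1}\sum_{k>r}p_k\delta_{Z_k}.$$

We call $B$ the *bulk*. It is independent of $(p_k,Z_k)_{k\le r}$.

**Lemma 2.**

(a) *For any probability vector $(w_0,\ldots,w_r)$ and $0<\eta<1$, the event that $p_+\ge(1-\eta)w_0$ and $p_k\ge(1-\eta)w_k$ for $1\le k\le r$ has probability at least*

$$(ca)^r\Big(\frac{\eta}{4r}\Big)^{r(A+1)}\{(1-\eta)w_0+\eta/2\}^\alpha .$$

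(b) *For $\epsilon,\gamma>0$,*

$$\Pi\Big\{\sum_k\min(p_k,\gamma)>\epsilon\Big\}\le C\exp\Big\{-\frac\epsilon\gamma+C\alpha\log\Big(e+\frac1{\alpha\gamma}\Big)\Big\}.$$

(c) *For measurable $b>0$, we have $\Pi\{\int b\,dQ\le1\}\le(\int b^{-a}dH)^N$.*

The next theorem compares the prior mass of all good fits with that of the good fits whose mixing distribution is wrong.

**Theorem 2.** *For all large $n$ the following hold.*

(a) $\Pi\{\|f_Q-f_0\|_1\le n^{-3}\}\ge\exp\{-C\min(\alpha L,\ \sqrt NL+N)\}$.

(b) *If $\alpha\le n^{1/20}$, then for every integer $J\ge1$, with $c$ independent of $J$,*

$$\Pi\{\|f_Q-f_0\|_*\le n^{-1/3},\ \rho(Q,Q_0)>2n^{-c/J}\}\le n^{-J/10}.$$

The two terms in (a) correspond to the two ways of accommodating extra components described by Rousseau and Mengersen (2011). They can be emptied, at logarithmic cost $\alpha L$. They can also be gathered near a true atom, and we show that only about $\sqrt N$ of them then need precise adjustment. By (b), a good fit at a fixed distance from $Q_0$ costs at least a multiple of $L^2$. Comparing $\sqrt NL$ with $L^2$ gives the threshold.

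### 3.1. From the prior to the posterior

Let $D_n=\int\prod_{i=1}^n\{f_Q(X_i)/f_0(X_i)\}\,d\Pi$, and let $\mathbb P$ denote the joint law of the parameters and data under (1). The following lemma collects standard arguments, in the manner of Barron (1988).

**Lemma 3.** *Each of the following holds, almost surely $P_0^\infty$, for all large $n$.*

(a) *$\Pi_n^*(E_n)\le n^2\,\mathbb P(E_n)/D_n$, for any given events $E_n$ determined by $(\mathbf p,\mathbf Z,\mathbf X)$.*

(b) *$D_n\ge\frac12\Pi\{\|f_Q-f_0\|_1\le n^{-3}\}$. Also $D_n\ge\exp(-\epsilon n-C_\epsilon\alpha)$ for any fixed $\epsilon>0$.*

(c) *$\Pi_n^*\{\|f_Q-f_0\|_*>\delta_n\}\le n^2\exp(-n\delta_n^2/32)/D_n$, for any given $\delta_n\ge n^{-1/3}$.*

## 4. Inconsistency with Large Sieves

### 4.1. A lower bound for the posterior error

When $a$ is bounded away from zero, the prior assigns very little mass to distributions concentrated near $d$ points. This limits the accuracy of the posterior.

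**Theorem 3.** *If $a\ge a_0$ for a fixed $a_0>0$, then $\rho(Q,Q_0)\ge cn^{-C/\sqrt N}$ a posteriori.*

**Proof.** Let $V$ be the set of points within $\sqrt\epsilon$ of an atom of $Q_0$. If $\rho(Q,Q_0)\le\epsilon$, then $Q(V^c)\le\sqrt\epsilon$, as is seen by taking $\psi$ to be the distance to the atoms, truncated at one. In that case $\int b\,dQ\le1$, where $b=1/2$ on $V$ and $b=\epsilon^{-1/2}/2$ elsewhere. By (A2) and Lemma 2(c), for all small $\epsilon$,

$$\Pi\{\rho(Q,Q_0)\le\epsilon\}\le\{2^A(C\epsilon+\epsilon^{a_0/2})\}^N\le\epsilon^{cN}.$$

Take $\epsilon=\exp\{-C_1(1+L/\sqrt N)\}$. By Theorem 2(a) and Lemma 3, the posterior probability of this event is eventually at most

$$2n^2\exp\{-(cC_1-C)(N+\sqrt NL)\}.$$

This tends to zero if $C_1$ is large. ∎

### 4.2. The limit between the thresholds

When $N$ is much larger than $\log^2n$ and much smaller than $n$, the data determine the density, and the prior selects one of its many mixing distributions. To describe the selection, allow zero variances. Let $\bar{\mathcal Y}=\Re\times[0,\infty)$, interpret $\mathrm N(\mu,0)$ as $\delta_\mu$, and put

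$$\mathcal S=\{Q\text{ a distribution on }\bar{\mathcal Y}:P_Q=P_0\}.$$

If $H$ has density $h$, its Hellinger affinity with $Q$ is $\mathcal A(Q)=\int\sqrt{qh}$, where $q$ is the density of the absolutely continuous part of $Q$.

**Theorem 4.** *Let $a=1$, $N/\log^2n\to\infty$ and $N/n\to0$. Suppose that $H$ has a density $h$ on $\mathcal Y$ such that, for every compact $I\subset(0,\infty)$, there are $c_I,C_I>0$ with*

$$h(\mu,\tau)\ge c_I\exp(-C_I\mu^2),\qquad\mu\in\Re,\ \tau\in I.\tag{3}$$

*Then $\mathcal A$ has a unique maximizer $Q_*$ on $\mathcal S$, and every weak neighborhood of $Q_*$ contains $Q$ a posteriori. The restriction of $Q_*$ to $\mathcal Y$ is absolutely continuous. In particular, $Q_*$ gives no mass to any atom of $Q_0$.*

Condition (3) holds for the usual normal and inverse gamma priors, whether conjugate or independent. The proof is in the Appendix.

### 4.3. Empty components

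Theorem 5 of IZ shows that, for $a=1$, the posterior mean of $Q$ tends to $H$ if $N/n\to\infty$. A fixed multiple of $H$ already persists when $\alpha$ is any positive fraction of $n$.

**Theorem 5.** *Suppose that $\alpha\ge\lambda n$ along a subsequence, where $\lambda>0$. Then there is $c>0$ such that, almost surely, $E\{Q(\cdot)|\mathbf X\}\ge cH(\cdot)$ for all large $n$ in that subsequence.*

**Proof.** We have $N\ge\lambda n/A$. Introduce the classification variables $K_i$. Given $(\mathbf p,\mathbf Z,\mathbf X)$ they are independent, and $K_i=k$ with probability $\pi_{ik}=p_k\phi(X_i|Z_k)/f_Q(X_i)$. Call component $k$ *dominant* if $\pi_{ik}>1/2$ for some $i$. Each observation makes at most one component dominant.

We claim that at most $N/4$ components are dominant a posteriori. This is immediate for $N\ge4n$. For $N<4n$, Lemma 3(b) gives $D_n\ge e^{-Cn}$. Let $E_n$ be the event that more than $N/12$ components have variance below $n^{-1/4}$, or that more than $N/12$ observations fall in

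$$V_Q=\{x:|x|\le n^{1/4},\ f_Q(x)\le n^{-1/2}\}.$$

Then

$$\mathbb P(E_n)\le2^NH\{\tau<n^{-1/4}\}^{N/12}+2^n(2n^{-1/4})^{N/12}.$$

This decreases faster than any exponential in $n$, so $\Pi_n^*(E_n)\to0$ by Lemma 3(a).

Almost surely, $\max_{i\le n}|X_i|\le n^{1/4}$ eventually. If $p_k\le12/N$, the variance of component $k$ is at least $n^{-1/4}$, and $X_i\notin V_Q$, then $\pi_{ik}\le12n^{5/8}/N<1/2$. Outside $E_n$, each of the three exceptions accounts for at most $N/12$ dominant components. This proves the claim.

At least $N/2$ components satisfy $\sum_i\pi_{ik}\le2n/N$. Any of these that is not dominant is empty with conditional probability

$$\prod_i(1-\pi_{ik})\ge e^{-4n/N}\ge e^{-4A/\lambda}.$$

The posterior expected number of empty components is therefore eventually at least $cN$. Given the classification variables and the data, each empty component contributes $aH/(\alpha+n)$ to the mean of $Q$. Finally, $Na/(\alpha+n)\ge\lambda/(1+\lambda)$. ∎

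## 5. Consistency with Dirichlet$(\alpha/N,\ldots,\alpha/N)$ Priors

For the density, only the total mass $\alpha$ matters.

**Theorem 6.** *Under (A1) and (A2), the posterior is $\mathcal L_1$ consistent at $f_0$ if and only if $\alpha/n\to0$.*

**Remark 2.** Like Theorem 6 of IZ, the proof uses the partition tests of Barron (1988). We count sign changes where IZ bound derivatives, so small variances need no control. For location mixtures with a common scale, Bariletto and Walker (2026) remove prior tail conditions by a different argument and discuss the connection between oscillation and inconsistency.

### 5.1. Consistency and rates for the mixing distribution

We now come to the principal result.

**Theorem 7.** *Assume (A1) and (A2), and let $\kappa=\min(\alpha,\sqrt N)$.*

(a) *We have $\rho(Q,Q_0)\le2n^{-c/\kappa}$ a posteriori. In particular, the posterior is weakly consistent for $Q_0$ if $\alpha=o(\log n)$ or $N=o(\log^2n)$.*

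(b) *Suppose that $\alpha/N$ is bounded away from zero, as it is for the uniform Dirichlet prior. Then*

$$\Pi_n^*\Big\{cn^{-C/\sqrt N}\le\rho(Q,Q_0)\le2n^{-c/\sqrt N}\Big\}\to1\quad\text{almost surely }P_0^\infty,$$

*and the posterior is weakly consistent for $Q_0$ if and only if $N/\log^2n\to0$.*

**Proof.** We may take $c\le\log2$, so that (a) is trivial when $\kappa>L$. Suppose $\kappa\le L$. Then $\alpha\le\max(L,AL^2)\le n^{1/20}$ for large $n$. By Theorem 2(a) and Lemma 3(b), eventually

$$D_n\ge n^{-C_1\kappa}\ge e^{-C_1L^2}.$$

Lemma 3(c) now shows that $\|f_Q-f_0\|_*\le n^{-1/3}$ a posteriori.

Let $J=\lceil10(C_1\kappa+3)\rceil$. By Lemma 3(a), the event in Theorem 2(b) eventually has posterior probability at most $n^{2+C_1\kappa-J/10}\le1/n$. Thus $\rho(Q,Q_0)\le2n^{-c/J}$ a posteriori. Since $\kappa$ is bounded away from zero, $J\le C\kappa$, which proves (a).

The bounds in (b) follow from (a) and Theorem 3. If $N/L^2\not\to0$, the lower bound stays away from zero along a subsequence, so consistency fails. ∎

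**Remark 3.** Theorem 7 of IZ permits $H$ to vary with $n$. It requires $H\{\mu^2/[2(\tau^*-\tau)]>C\}$ to be exponentially small in $n$, where $\tau^*$ is the smallest true variance. No fixed $H$ with a positive density around the corresponding atom satisfies this. Theorem 7 above applies to the standard conjugate priors, although $Q_0$ is not identified among the distributions on their support.

## 6. Choosing the Sieve

IZ suggest $N=n$ or $N=\sqrt n$ together with a fixed $\alpha$. Under (A2), both choices are consistent for the density and the mixing distribution, as is any larger $N$. With uniform Dirichlet weights, $N=n$ is consistent for neither. The choice $N=\sqrt n$ then recovers the density but not the mixing distribution, so a good density fit gives no assurance about the fitted components.

We have not determined the constants in the exponents of Theorem 7. Nor do we claim that part (a) is sharp when $\alpha/N\to0$. For fixed $\alpha$ it gives a polynomial rate, but not the nearly parametric rate that Ascolani (2026) obtains for location kernels.

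## 7. Appendix: Proofs

**Proof of Theorem 1.** Let $\epsilon=\rho(Q,Q_0)>0$ and $g=U_{Q_0}-U_Q$. Constants in this proof depend only on $Q_0$.

*Step 1: $g$ is not small on a set of positive area.* Fix $R\ge1$ such that $W=(-R,R)\times(0,R)$ contains the atoms of $Q_0$. Choose a function in the definition of $\rho$ whose integral against $Q_0-Q$ is at least $3\epsilon/4$. Extend it to $\Re^2$ with the same bounds and mollify it at radius $\epsilon/8$. Then multiply by a fixed smooth cutoff with values in $[0,1]$, compactly supported in $W$ and equal to one at the atoms of $Q_0$. This last operation can only increase the integral. We obtain $\psi$ with

$$\int\psi\,d(Q_0-Q)\ge\epsilon/2,\qquad|\partial_t\psi-\tfrac12\partial_x^2\psi|\le C/\epsilon.$$

Differentiating $\int\psi(x,t)\phi(x|\mu,\tau-t)\,dx$ in $t$, and integrating over $0<t<\tau$ and then against $Q_0-Q$, gives

$$\int\psi\,d(Q_0-Q)=\iint_Wg\,(\partial_t\psi-\tfrac12\partial_x^2\psi).$$

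Hence $\iint_W|g|\ge c\epsilon^2$. Since $\|\phi_s\|_2^2=(4\pi s)^{-1/2}$ is integrable at $s=0$, Minkowski's inequality gives $\iint_Wg^2\le C$. By Cauchy–Schwarz, $|g|\ge c\epsilon^2$ on a subset of $W$ of area at least $c\epsilon^4$.

By Fubini's theorem, there is therefore $\beta=c\epsilon^4\le1/2$ such that

$$E_t=\{x\in(-R,R):|g(x,t)|\ge\beta\}$$

has measure at least $\beta$ for a set of $t\in(0,R)$ of measure at least $\beta$.

Put $m=2(J+d)+2$. Choose $t_1<\cdots<t_m$ in this set, with gaps at least $\beta/(2m)$, and distinct from the variances of the atoms of $Q$ and $Q_0$. This is possible because each point chosen excludes a set of length at most $\beta/m$.

*Step 2: an interpolation inequality.* Let $\zeta_j=(-1)^j\phi_1^{(j)}/\sqrt{j!}$. This is $\phi_1$ times the $j$th orthonormal Hermite polynomial, so $\|\zeta_j\|_2\le1$. For $\mathbf b=(b_0,\ldots,b_{m-1})$, define

$$I(\mathbf b)=\sum_{i=1}^m\int_{E_{t_i}}\Big|\sum_{j<m}b_j\,\zeta_j*\phi_{t_i+1}\Big|.$$

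We claim that

$$\sum_{j<m}|b_j|\le(C/\beta)^{2m}I(\mathbf b).\tag{4}$$

With $v=1/(t+2)$, we have $\zeta_j*\phi_{t+1}(x)=\phi_{t+2}(x)u_j(x,v)$, where the polynomials $u_j$ satisfy

$$\sum_ju_j(x,v)z^j/\sqrt{j!}=\exp(vxz-vz^2/2).$$

Put $u=\sum_{j<m}b_ju_j$ and $v_i=1/(t_i+2)$. Since $\phi_{t+2}(x)\ge c$ on $W$, we have $|u(\cdot,v_i)|\le CI(\mathbf b)/\beta$ on a subset of $E_{t_i}$ of measure at least $\beta/2$.

For a polynomial $P$ of degree $k$ and a measurable $E\subset[-R,R]$, the Remez and Markov inequalities (Borwein and Erdélyi (1995, Section 5.1)) give

$$\sup_{[-R,R]}|P|\le(8R/|E|)^k\sup_E|P|,\qquad\sup_{[-R,R]}|P'|\le k^2R^{-1}\sup_{[-R,R]}|P|.$$

It follows that $|u(0,v_i)|+|\partial_xu(0,v_i)|\le(C/\beta)^mI(\mathbf b)$.

The nodes $v_i$ lie in $(0,1/2)$ and satisfy $|v_i-v_j|\ge c\beta|i-j|/m$. The absolute coefficients of the $i$th Lagrange polynomial therefore sum to at most

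$$\frac{2^{m-1}\{m/(c\beta)\}^{m-1}}{(i-1)!\,(m-i)!}\le(C/\beta)^m.$$

Here we used $(i-1)!(m-i)!\ge2^{1-m}(m-1)!$ and $m^{m-1}/(m-1)!\le e^m$. Consequently, every coefficient of the two polynomials

$$u(0,v)=\sum_lb_{2l}\frac{\sqrt{(2l)!}}{l!}\Big(-\frac v2\Big)^l,\qquad\partial_xu(0,v)=v\sum_lb_{2l+1}\frac{\sqrt{(2l+1)!}}{l!}\Big(-\frac v2\Big)^l,$$

whose degrees are less than $m$, is at most $(C/\beta)^{2m}I(\mathbf b)$ in absolute value. As $\sqrt{(2l)!}\ge l!$, this proves (4).

*Step 3: a perturbation with many sign changes.* Consider measurable functions $e_i$ that vanish off $E_{t_i}$ and satisfy $|e_i|\le\beta/(2m)$. The vectors

$$\Big(\int\zeta_j\sum_{i=1}^me_i*\phi_{t_i+1}\Big)_{j<m}$$

form a convex subset of $\Re^m$ with support function $\beta I(\mathbf b)/(2m)$. By (4), this set contains the open cube $(-\omega,\omega)^m$, where

$$\omega=\frac{\beta}{2m}\Big(\frac\beta C\Big)^{2m}.$$

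Suppose that $\|f_Q-f_0\|_*=\|g(\cdot,-1)\|_2<\omega$, and put

$$\tilde g(\cdot,t)=g(\cdot,t)+\sum_{i:\,t_i>t}e_i*\phi_{t_i-t}.$$

Since $|\int\zeta_jg(\cdot,-1)|<\omega$, we can choose the $e_i$ so that $\tilde g(\cdot,-1)$ is orthogonal to $\zeta_0,\ldots,\zeta_{m-2}$ but not to $\zeta_{m-1}$. This nonzero continuous function has at least $m-1$ sign changes. Otherwise a polynomial $P$ of degree at most $m-2$ with the same sign pattern would give $\int P\phi_1\tilde g(\cdot,-1)>0$.

*Step 4: the perturbation creates no sign changes.* For each $t$, the function $\tilde g(\cdot,t)$ is bounded, and it vanishes for large $t$. As $t$ decreases it evolves by normal convolution, except for two kinds of additions.

At time $t_i$, the function $e_i$ is added. On $E_{t_i}$,

$$|\tilde g(x,t_i)|\ge\beta-(m-1)\beta/(2m)>|e_i(x)|,$$

so this addition changes no sign. At the variances of $Q$ and $Q_0$, point masses are added, at most $J+d$ in all. Lemma 1 gives $S(\tilde g(\cdot,-1))\le2(J+d)=m-2$, contradicting Step 3.

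Hence $\|f_Q-f_0\|_*\ge\omega\ge(\epsilon/2)^{CJ}$. ∎

**Proof of Lemma 2.** (a) The density of $(p_1,\ldots,p_r)$ is

$$\frac{\Gamma(\alpha)}{\Gamma(a)^r\Gamma(\alpha-ra)}\,p_+^{\alpha-ra-1}\prod_{k\le r}p_k^{a-1}\ \ge\ (ca)^rp_+^\alpha\prod_{k\le r}p_k^A,$$

because $\alpha_0/2\le\alpha-ra\le\alpha$ and $1/\Gamma(a)\ge ca$. Integrate over the box $\eta/(4r)\le p_k-(1-\eta)w_k\le\eta/(2r)$, on which $p_+\ge(1-\eta)w_0+\eta/2$.

(b) If $G\ge\alpha/2$, then $\min(p_k,\gamma)/\gamma\le Y_k$, where $Y_k=\min\{2G_k/(\alpha\gamma),1\}$. The density bound $a/x$ and the inequality $\mathbb P(G_k>1)\le a$ give

$$EY_k\le Ca\log\{e+1/(\alpha\gamma)\}.$$

Also $Ee^{Y_k}\le\exp(2EY_k)$. Apply (2) and Markov's inequality to $\exp(\sum_kY_k)$.

(c) The event is $\sum_kG_k\{1-b(Z_k)\}\ge0$, and $E\exp[G_k\{1-b(Z_k)\}]=\int b^{-a}dH$. Apply Markov's inequality again. ∎

**Proof of Theorem 2(a).** The map $y\mapsto\phi(\cdot|y)$ is Lipschitz in $\mathcal L_1$ where the variance is bounded away from zero. Let $y_1,\ldots,y_r$ lie in such a region, and let $\eta$ be small. On the event of Lemma 2(a), if also $|Z_k-y_k|\le\eta$ for $k\le r$, then

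$$\Big\|f_Q-w_0f_B-\sum_{k=1}^rw_k\phi(\cdot|y_k)\Big\|_1\le C\eta.\tag{5}$$

*Emptying the extra components.* Let $F_\eta$ be the event that there are distinct indices $k_1,\ldots,k_d$ with $p_{k_j}\ge(1-\eta)p_{j,0}$ and $|Z_{k_j}-Z_{j,0}|\le\eta$. For small $\eta$, these are exactly the indices with $p_k>\eta$, so different index sets give disjoint events. We sum over the index sets, as in Lemma 2 of IZ. Lemma 2(a) with $r=d$ and $w_0=0$ gives

$$\Pi(F_\eta)\ge\binom Nd(ca)^d\eta^C(\eta/2)^\alpha\ge\eta^{C\alpha},\tag{6}$$

since $\binom Nda^d\ge(\alpha_0/d)^d$. Taking $\eta=n^{-4}$ and using (5) proves the bound $e^{-C\alpha L}$.

*Gathering the extra components.* Put $J=\lceil\sqrt N\rceil$ and $r=J+d$. If $r>N/2$, then $N$ and $\alpha$ are bounded and the preceding bound suffices. So assume $r\le N/2$. After an affine change of the data, assume also that $Z_{1,0}=(0,1)$. Let $\delta=\delta_0n^{-4/J}$ and

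$$\Lambda=[-\delta,\delta]\times[1-\delta^2,1+\delta^2],\qquad\Lambda'=[-\delta/2,\delta/2]\times[1-\delta^2/2,1-\delta^2/4].$$

Here $\delta_0\le1/10$ is fixed, and is small enough that the box $\Lambda$ with $\delta=\delta_0$ lies in the interior of the neighborhood in (A2).

The parabolic Harnack inequality (Evans (2010, Section 7.1.4)) provides $c_0\in(0,1)$ such that

$$c_0\sup_{\Lambda'}u\le u(0,1)\tag{7}$$

for every smooth nonnegative solution of $\partial_\tau u=\frac12\partial_\mu^2u$ on $\Lambda$. By scaling, $c_0$ does not depend on $\delta$.

Let $M(y)\in\Re^J$ be the vector of the first $J$ moments of $\phi(\cdot|y)$. Each coordinate solves this heat equation. If $B$ is supported on $\Lambda'$, then

$$\frac{M(0,1)-c_0\int M\,dB}{1-c_0}$$

belongs to the convex hull of $M(\Lambda)$. Otherwise a separating affine function, composed with $M$, would contradict (7). By Carathéodory's theorem, there is a distribution $B'$ on at most $J+1$ points of $\Lambda$ such that $f=c_0f_B+(1-c_0)f_{B'}$ has the same first $J$ moments as $\phi_1$.

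The $j$th orthonormal Hermite coefficient of $\phi(\cdot|\mu,\tau)/\phi_1$ is $\sqrt{j!}$ times the coefficient of $z^j$ in $\exp\{\mu z+(\tau-1)z^2/2\}$. For $(\mu,\tau)\in\Lambda$, Cauchy's estimate on $|z|=\sqrt j/\delta$ bounds its absolute value by $e^{3j/2}\delta^j\le(5\delta)^j$. Parseval's identity gives

$$\|f-\phi_1\|_1^2\le\int\frac{(f-\phi_1)^2}{\phi_1}\le\sum_{j>J}(5\delta)^{2j}\le n^{-8}.$$

Replace the first component of $f_0$ by $f$. The result is within $n^{-4}$ of $f_0$ and has the form appearing in (5), with $w_0=c_0p_{1,0}$.

The bulk is supported on $\Lambda'$ with probability at least $(c\delta^3)^N$. Condition on such a bulk, and apply Lemma 2(a) and (5) with $\eta=n^{-4}$. The required probability is at least

$$(c\delta^3)^N(ca\eta^2)^r\Big(\frac\eta{4r}\Big)^{r(A+1)}c^\alpha\ \ge\ \exp\{-C(N+\sqrt NL)\},$$

because $r\le C\sqrt N$, $a\ge\alpha_0/N$ and $\alpha\le AN$. ∎

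**Proof of Theorem 2(b).** Let $C_0$ be the constant of Theorem 1, and take $c=1/(39C_0)$. The event is empty if $2n^{-c/J}\ge1$, so we may assume $J\le CL$. Put $\gamma=n^{-1/6}$. By Lemma 2(b), except on a set of prior probability at most $\exp(-n^{1/12}/2)$,

$$\sum_k\min(p_k,\gamma)\le n^{-1/12}.\tag{8}$$

Suppose that (8) and the event of the theorem both hold. Put $\xi_k=\{\phi(\cdot|Z_k)-f_0\}*\phi_1$. Then $\|\xi_k\|_2\le1$ and $\|\sum_kp_k\xi_k\|_2\le n^{-1/3}$. For as long as possible, select indices $k_1,k_2,\ldots$ such that

$$p_{k_j}\ell_j>\gamma,\qquad\ell_j={\rm dist}\big(\xi_{k_j},\ {\rm span}(\xi_{k_1},\ldots,\xi_{k_{j-1}})\big),\tag{9}$$

with distances taken in $\mathcal L_2$.

*At least $J$ indices are selected.* Otherwise the selected vectors span a space $V$ of dimension less than $J$, and (8) gives

$$\sum_kp_k\,{\rm dist}(\xi_k,V)\le n^{-1/12}.$$

Choose $\psi$ in the definition of $\rho$ with $\int\psi\,d(Q-Q_0)>2n^{-c/J}$. By Carathéodory's theorem, there is a distribution $Q'$ on at most $J+2$ of the $Z_k$ that gives the same mean as $Q$ to three quantities: the projection of $\xi_k$ on $V$, the distance ${\rm dist}(\xi_k,V)$, and $\psi(Z_k)$. Hence

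$$\rho(Q',Q_0)>2n^{-c/J},\qquad\|f_{Q'}-f_0\|_*\le n^{-1/3}+n^{-1/12}.$$

Theorem 1 gives $\|f_{Q'}-f_0\|_*\ge n^{-cC_0(J+2)/J}\ge n^{-1/13}$. This is a contradiction for large $n$.

*Such a selection is improbable.* By (2), we may impose $\alpha/2\le G\le2\alpha$ at the cost of a constant factor. Fix distinct indices $k_1,\ldots,k_J$, and condition on $\mathbf Z$ and on all the other $G_k$. The $\ell_j$ are now fixed, and we may assume that they are positive. The remaining variables must satisfy

$$G_{k_j}>\frac{\alpha\gamma}{2\ell_j}\quad(j\le J),\qquad\Big\|\sum_kG_k\xi_k\Big\|_2\le2\alpha n^{-1/3}.$$

The coordinates of $\sum_kG_k\xi_k$ along the Gram–Schmidt basis of the selected vectors are a triangular affine function of $(G_{k_1},\ldots,G_{k_J})$, with diagonal entries $\ell_j$. The second constraint therefore confines this vector to a set of volume at most $\prod_j(4\alpha n^{-1/3}/\ell_j)$. Under the first constraint its density is at most $\prod_j\{2a\ell_j/(\alpha\gamma)\}$. The conditional probability is thus at most $(8an^{-1/6})^J$.

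Sum over at most $N^J$ choices of indices. The probability in the theorem is at most

$$C(8\alpha n^{-1/6})^J+\exp(-n^{1/12}/2)\le n^{-J/10}$$

for large $n$, since $\alpha\le n^{1/20}$ and $1\le J\le CL$. ∎

**Proof of Lemma 3.** (a) The $P_0^n$-expectation of $D_n\Pi_n^*(E_n)$ is $\mathbb P(E_n)$. Use Markov's inequality and the Borel–Cantelli lemma.

(b) Condition the prior on $\|f_Q-f_0\|_1\le n^{-3}$. The resulting marginal density of $\mathbf X$ is within $n^{-2}$ of $\prod_if_0(X_i)$ in $\mathcal L_1$. Its ratio to that density is therefore below $1/2$ with $P_0^n$-probability at most $2n^{-2}$, which is summable.

For the second bound, note that on the event $F_\eta$ in (6),

$$f_Q\ge\underline f_\eta:=(1-\eta)\sum_{k=1}^dp_{k,0}\inf_{|y-Z_{k,0}|\le\eta}\phi(\cdot|y).$$

For small $\eta$ we have $0\le\log\{f_0(x)/\underline f_\eta(x)\}\le C(1+x^2)$. By dominated convergence, the $P_0$-mean of this function is below $\epsilon$ for some fixed $\eta$. Apply the strong law and (6).

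(c) Let $\hat f=n^{-1}\sum_i\phi(\cdot|X_i,1)$. Under sampling from $f_Q$, the variable $\|\hat f-f_Q*\phi_1\|_2$ has mean at most $n^{-1/2}$. Changing one observation alters it by at most $2/n$. By the bounded differences inequality, for large $n$ it exceeds $\delta_n/2$ with probability at most $\exp(-n\delta_n^2/32)$.

Thus $\|\hat f-f_0*\phi_1\|_2\le\delta_n/2$ eventually, almost surely $P_0^\infty$. The intersection of this event with $\{\|f_Q-f_0\|_*>\delta_n\}$ has $\mathbb P$-probability at most $\exp(-n\delta_n^2/32)$. Now use (a). ∎

**Proof of Theorem 4.**

*Step 1: the maximizer.* The map $Q\mapsto P_Q$ is weakly continuous for distributions on $\bar{\mathcal Y}$. The $\mathrm N(\mu,\tau)$ probability of a bounded interval tends to zero as $|\mu|+\tau\to\infty$, so tightness of $\{P_{Q_j}\}$ implies tightness of $\{Q_j\}$. Hence the convex set $\mathcal S$ is compact.

Moreover, $\|f_{Q_j}-f_0\|_*\to0$ implies $P_{Q_j}\to P_0$ weakly, by Scheffé's lemma applied to the smoothed densities and then characteristic functions. It follows that

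$$\text{every open set containing }\mathcal S\text{ contains }\{Q:\|f_Q-f_0\|_*\le\delta\}\text{ for some }\delta>0.\tag{10}$$

Next,

$$\mathcal A(Q)^2=\inf_b\int b\,dQ\int b^{-1}dH,\tag{11}$$

where $b$ ranges over continuous functions bounded away from zero and infinity. One inequality is Cauchy–Schwarz. For the other, take densities of $H$ and $Q$ with respect to $Q+H$, and truncate the square root of their ratio to $[1/m,m]$. Both integrals are then at most $\mathcal A(Q)+1/m$. Approximate in $\mathcal L_1(Q+H)$ by continuous functions with the same bounds.

By (11), $\mathcal A$ is upper semicontinuous and attains its maximum $\mathcal A_*$ on $\mathcal S$.

Let $T$ be uniform on $(0,1)$, and let $Y$ be an independent standard normal variable. Replacing $(\mu,\tau)\in\mathcal Y$ by the random point $(\mu+\sqrt{T\tau}\,Y,(1-T)\tau)$ makes a measure absolutely continuous and preserves its normal mixture. Applied to $Q_0$, this shows that $\mathcal A_*>0$. Since $h>0$, it also shows that a maximizer has no singular part in $\mathcal Y$.

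Strict concavity of the square root determines the absolutely continuous part of a maximizer. The equation $P_Q=P_0$ then determines its part on $\{\tau=0\}$. So $Q_*$ is unique. Comparing the growth of moment generating functions gives $Q_*\{\tau>\bar\tau\}=0$, where $\bar\tau$ is the largest true variance.

*Step 2: a lower bound for $D_n$.* We show that, almost surely,

$$\liminf N^{-1}\log D_n\ge2\log\mathcal A_*.\tag{12}$$

Choose a compact $\Lambda\subset\Re\times(0,\bar\tau)$ and $0<w<Q_*(\Lambda)$, and put $B_*=Q_*(\cdot|\Lambda)$. These can be chosen to make $w\mathcal A(B_*)^2$ arbitrarily close to $\mathcal A_*^2$.

For $(\mu,\tau)\in\Lambda$ and $t$ in a sufficiently short interval $[0,t_0]$, the ratio $\phi(x|\mu,\tau-t)/U_{Q_0}(x,t)$ is continuous and tends uniformly to zero as $|x|\to\infty$. Therefore

$$(B,t)\mapsto\sup_x\frac{wU_B(x,t)}{U_{Q_0}(x,t)}$$

is continuous for distributions $B$ on $\Lambda$. It is less than one at $(B_*,0)$. We can thus fix $t>0$, and a neighborhood $\mathcal U$ of $B_*$ among distributions on $\Lambda$, such that $wU_B(\cdot,t)\le U_{Q_0}(\cdot,t)$ for all $B\in\mathcal U$.

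For such $B$ we have $f_0=wf_B+(1-w)f_{B'}$, where $B'$ lies on the line $\tau=t$ and has density $(U_{Q_0}-wU_B)(\cdot,t)/(1-w)$ there. Its tails are bounded by those of a fixed Gaussian function. Conditioning $B'$ on $|\mu|\le C_1\sqrt L$ therefore changes $f_{B'}$ by at most $n^{-4}$ in $\mathcal L_1$, if $C_1$ is large.

We now use moment matching, as in Ghosal and van der Vaart (2001). Replace the conditioned measure by one on $r=\lceil C_2L\rceil$ points of the same segment, with the same first $r-1$ moments in $\mu$. Expanding in the Hermite basis for $\phi_t$, the squared $\mathcal L_1$ change is at most

$$4\sum_{j\ge r}(C_1^2L/t)^j/j!\le n^{-8},$$

if $C_2$ is large. By (3), a ball of radius $\eta=n^{-4}$ about any of these points has $H$-probability at least $n^{-C}$. Lemma 2(a) and (5) give, uniformly for $B\in\mathcal U$,

$$\Pi\{\|f_Q-f_0\|_1\le n^{-3}\mid B\}\ge e^{-CL^2}\{(1-\eta)w\}^N=w^Ne^{-o(N)}.\tag{13}$$

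It remains to bound $\Pi\{B\in\mathcal U\}$, which we do by Cramér's change of measure. Let $q$ be the density of $B_*$. For $k>r$, draw $Z_k$ from the density $\nu=\sqrt{qh}/\mathcal A(B_*)$. Given $Z_k$, draw $G_k$ from the exponential distribution with mean $s_k=q(Z_k)/\nu(Z_k)$. Under this law $E\{G_k\psi(Z_k)\}=\int\psi\,dB_*$ for bounded $\psi$, so $B\to B_*$ in probability.

The ratio of the prior density of $(Z_k,G_k)$ to this density is

$$\mathcal A(B_*)^2\exp(G_k/s_k-G_k),$$

and the exponent has mean zero under the new law. The law of large numbers gives $\Pi\{B\in\mathcal U\}\ge\mathcal A(B_*)^{2N}e^{-o(N)}$. Combining this with (13) and Lemma 3(b), along a countable sequence of choices of $(\Lambda,w)$, proves (12).

*Step 3: concentration.* Let $\mathcal V$ be an open neighborhood of $Q_*$. For each $Q'\in\mathcal S\setminus\mathcal V$, (11) and a rescaling provide $b$ with

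$$\int b\,dQ'<1,\qquad\int b^{-1}dH<\mathcal A_*^2.$$

Finitely many of the open sets $\{Q:\int b\,dQ<1\}$ cover $\mathcal S\setminus\mathcal V$. By Lemma 2(c), Lemma 3(a) and (12), each eventually has posterior probability at most $n^2e^{-cN}$, which tends to zero.

By (10), outside these sets and $\mathcal V$ we have $\|f_Q-f_0\|_*>\delta$ for some fixed $\delta>0$. This event has vanishing posterior probability by Lemma 3(c), (12) and $N=o(n)$. ∎

**Proof of Theorem 6.** Suppose first that $\alpha/n\not\to0$. By Theorem 5, $E(f_Q|\mathbf X)\ge cf_H$ eventually along a subsequence. By (A2), $H$ gives positive mass to variances larger than every true variance, so $f_H/f_0$ is essentially unbounded. Along the subsequence,

$$E(\|f_Q-f_0\|_1\mid\mathbf X)\ge\int(cf_H-f_0)_+>0.$$

The $\mathcal L_1$ distance is bounded, so consistency fails.

Now suppose that $\alpha/n\to0$, and fix $0<\epsilon<1$. Partition $\Re$ into $m=\lceil\epsilon^2n\rceil$ intervals of equal $P_0$-probability. Write $\hat P_n$ for the empirical distribution. Let $E_n$ be the event that $\hat P_n(V)>P_0(V)-\epsilon$ for every union $V$ of these intervals. Hoeffding's inequality gives $P_0^n(E_n^c)\le2^me^{-2n\epsilon^2}$. This is summable, so $E_n$ holds eventually, almost surely.

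Put $\gamma=4/(\epsilon^3n)$. Since $\alpha\log(e+n/\alpha)=o(n)$, Lemma 2(b) shows that $\sum_k\min(p_k,\gamma)\le\epsilon$ except on a set of prior probability at most $\exp\{-\epsilon^4n/4+o(n)\}$.

Consider a parameter outside that set with $\|f_Q-f_0\|_1>8\epsilon$, and put

$$f^-=\sum_{k:\,p_k>\gamma}p_k\phi(\cdot|Z_k).$$

Then $\int(f_Q-f^-)\le\epsilon$ and $\int(f_0-f^-)_+>4\epsilon$. By Lemma 1, for large $n$ the function $f_0-f^-$ has at most $2(d+1/\gamma)\le\epsilon m$ sign changes. The intervals on which it takes both signs therefore have total $P_0$-probability at most $\epsilon$.

Let $V$ be the union of the intervals on which $f_0\ge f^-$ throughout. Then

$$P_0(V)-P_Q(V)\ge4\epsilon-\epsilon-\epsilon=2\epsilon,$$

so $P_Q^n(E_n)\le e^{-2n\epsilon^2}$ by Hoeffding's inequality. It follows that

$$\mathbb P(E_n,\ \|f_Q-f_0\|_1>8\epsilon)\le e^{-2n\epsilon^2}+\exp\{-\epsilon^4n/4+o(n)\}.$$

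Lemma 3(b) gives $\liminf n^{-1}\log D_n\ge0$ almost surely, and Lemma 3(a) completes the proof. ∎
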